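# A conditional threshold of $\ln N$ for set cover with polylogarithmically many subsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of *set cover* consists of $N$ points and $s$ subsets, and asks for a smallest collection of the subsets that covers all points. Feige proved that the ratio $\ln N$ of the greedy algorithm cannot be improved by a constant factor unless NP has slightly superpolynomial time algorithms. Dinur and Steurer weakened the assumption to $P\ne NP$. We show that, under a stronger assumption, the same threshold holds for instances with very few subsets. If $NP\not\subset TIME(2^{n^\eta})$ for some $\eta>0$, then for some constant $c$ no polynomial time algorithm approximates set cover within $(1-c/\ln\ln N)\ln N$, even when $s\le(\ln N)^c$. This bound on $s$ is optimal up to the value of $c$. Earlier reductions reach it only by assuming the projection games conjecture as well.

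## 1 Introduction

In set cover we are given a family of $s$ subsets of a ground set of $N$ points, and must cover the ground set with as few members of the family as possible. An algorithm approximates set cover within a ratio $\alpha$ if its cover is never more than $\alpha$ times larger than the optimum. The greedy algorithm achieves $1+\ln N$. Feige [9, Theorem 10] proved that for every $\epsilon>0$, a polynomial time algorithm with ratio $(1-\epsilon)\ln N$ would place NP in $TIME(n^{O(\log\log n)})$. Dinur and Steurer [8], building on Moshkovitz [23], showed that it would imply $P=NP$.

For fixed $\epsilon$, the hard instances in these theorems have $N^{\Omega(1)}$ subsets. At the other extreme, if $s$ is much smaller than $(\ln N)^2$, a simple enumeration beats the greedy bound (Proposition 14). We ask how few subsets are needed for the full threshold, with its leading constant 1, to appear.

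We give a deterministic reduction that takes a 3CNF formula of size $n$ and any gap $\rho\le n$, and produces an instance with

$$s\le n^{O(1)}\qquad\text{and}\qquad N\le n^{O(1)}e^{(1+\epsilon)\rho}$$

(Theorem 12). The new feature is that the bound on $s$ is one fixed polynomial, however large the gap.

With $\rho=\Theta(\log n)$ this recovers the theorems of [9, 8]. With $\rho=n^{\Omega(1)}$ it gives our main result (Theorem 13): **if $NP\not\subset TIME(2^{n^\eta})$ for some $\eta>0$, then for some constant $c$, set cover cannot be approximated in polynomial time within $(1-c/\ln\ln N)\ln N$, even on instances with at most $(\ln N)^c$ subsets.** Under the same assumption, the ratio $(1-\epsilon)\ln N$ in Feige's theorem can therefore be raised to $(1-\epsilon)\ln N+s^\delta$, for a constant $\delta>0$ that does not depend on $\epsilon$.

Instances with so few subsets can be solved exactly in quasi-polynomial time. They are thus not NP-hard unless NP has quasi-polynomial time algorithms, which is why we assume more than $P\neq NP$.

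### 1.1 Related work

The logarithmic upper bound is due to Johnson [15] and Lovász [18], and the first logarithmic hardness result to Lund and Yannakakis [19]. Cygan, Halldórsson and Kortsarz [5] studied the ratio $(1-\epsilon)\ln N$ for subexponential time algorithms. Nelson [25] studied ratios that depend on $s$ alone. For instances with a small optimum, recent work gives W[1]-hardness of ratios close to $\log N/\log\log N$ [12, 17].

The closest earlier result is Proposition 15 of Feige [9]. Assuming $NP\not\subset ZTIME(2^{n^\eta})$, it rules out the ratio $\ln N-O((\ln\ln N)^2)$ on instances that have $(\ln N)^{\Theta(\ln\ln N)}$ subsets. Its low order term is better than ours. We make the exponent in the number of subsets a constant, and need only the deterministic form of the assumption. This assumption is weaker than the Satisfiability Hypothesis, and is not affected by the recent refutations of the Exponential Time Hypothesis (see [22]).

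The extra subsets in [9] come from parallel repetition. The standard reduction with gap $\rho$ needs a two prover proof system with error $1/\mathrm{poly}(\rho)$. For $\rho=n^{\Omega(1)}$, a system of polynomial size is what the projection games conjecture of Moshkovitz [23] would provide. Given that conjecture, her reduction yields polylogarithmically many subsets, and Bonnet, Lampis and Paschos [4] use it in this way. The conjecture is a form of the sliding scale conjecture [3, 7]. We bypass it and do not prove it.

Several of our ingredients are borrowed.

- The basic test of Section 3.1 is a variant of the reductions of [19, 9, 23].
- Soundness against lists of answers appears in [23, 2].
- Identifying a codeword by its values on a small random grid follows the list decoding of tensor codes by Gopalan, Guruswami and Raghavendra [11].
- Hash trees are due to Merkle [21], and Kilian [16] applied them to PCPs.
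- Enumerating descriptions of small candidate solutions, in order to exclude them, appears in the work of Marx [20].
- The derandomization in Lemma 11 follows Hoza and Zuckerman [14].

The main new step is Lemma 9, which enlarges the gap at essentially no cost in the leading constant.

### 1.2 Overview

We call the subsets *items*, and identify a point with the set $X$ of items that contain it. Suppose that in the satisfiable case $k$ items meet every $X$. To get gap $\rho$ from about $e^\rho$ points, we want a random $X$ that, in the unsatisfiable case, avoids any given $mk$ items with probability about $e^{-m}$, for all $m\le\rho$. We call such a distribution a *cover test* of *range* $\rho$. Known two prover systems of polynomial size give polylogarithmic range.

To enlarge a range $L$, take a verifier for the formula and hash the symbols that it reads, along a binary tree, to a short value $z$. Run an independent copy of the old test for each possible $z$. An honest cover pays only for the copy of the true value. If a dishonest cover spends at most $Lk$ items on each copy, the probabilities of avoiding it multiply to about $e^{-m}$, as required.

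At most about $m/L$ values of $z$ receive more than that. The new test guesses these values and switches their copies off. Each guess costs a polynomial factor in probability, which is negligible when $L$ is large.

The test must still be met by an honest cover whose value was switched off. It therefore descends the tree, guessing at each node the preimages that the dishonest cover offers, and putting into $X$ the items of all other preimages. The hash functions are nearly injective on every small set, so few guesses are needed. At the leaves the test holds lists of proof symbols, and it checks that no choice from them satisfies the verifier.

Section 2 constructs verifiers that are sound against such lists. Section 3 constructs the cover tests, applying the step above twice. Section 4 turns a cover test into a set cover instance, and Section 5 discusses the limits of the result.

## 2 A proof system for long lists

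Throughout, $\varphi$ is a 3CNF formula of sufficiently large size $n$. "Polynomial" means $n^{O(1)}$, $\log$ is to base 2, and

$$\theta=1/\log n .$$

All procedures receive $\varphi$ as input and toss fair coins. To choose from a set of polynomial size $j$, a procedure reduces a random $O(\log n)$-bit number modulo $j$. Each element then has probability at most $(1+\theta)/j$.

### 2.1 List soundness

**Definition 1** *A $q$-query* verifier *tosses a string $\omega$ of $O(\log n)$ coins, reads $q$ locations of a proof, and decides in time $n^{O(q)}$. The proof has polynomial length and an alphabet of polynomial size. If $\varphi$ is satisfiable, some proof is accepted for every $\omega$.*

*Given a list of symbols for each location, call $\omega$* satisfiable *if some choice of one symbol from the list of each location read leads to acceptance. The verifier is* $R$-list sound *if, whenever $\varphi$ is unsatisfiable and all lists have size at most $R$, at most a $\theta$-fraction of the strings $\omega$ are satisfiable.*

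By repeating queries we may take $q\ge2$ to be a power of two. We use the following theorem of Dinur, Fischer, Kindler, Raz and Safra [6], in the form stated in [7, Theorem 1.5].

**Theorem 1** *There is a verifier with $O(1)$ queries that, for unsatisfiable $\varphi$, accepts any proof with probability at most $2^{-(\log n)^{0.9}}$.*

**Proposition 2** *This verifier is $R$-list sound for $R=2^{(\log n)^{0.8}}$.*

**Proof:** Choose each proof symbol at random from its list. A satisfiable $\omega$ leads to acceptance with probability at least $R^{-q}$. So the fraction of satisfiable $\omega$ is at most $R^q2^{-(\log n)^{0.9}}\le\theta$. $\square$

### 2.2 Hashing and sampling

The next theorem is the lossless expander of Guruswami, Umans and Vadhan [13, Theorem 1.3], with their parameter $\alpha=1$. They prove $|\bigcup_\lambda\Gamma(B,\lambda)|\ge(1-\delta)D|B|$, which implies the form below.

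**Theorem 3** *For every finite set $\Sigma$, every $2\le K\le|\Sigma|$ and every $\delta>0$ there is an explicit function $\Gamma:\Sigma\times[D]\to[M]$ with the following properties. The number $D=O((\log|\Sigma|\cdot\log K/\delta)^2)$ is a power of two, $M\le D^2K^2$, and every $B\subseteq\Sigma$ with $|B|\le K$ satisfies*

$$E_{\lambda\in[D]}\,|\Gamma(B,\lambda)|\ge(1-\delta)|B| .$$

We also need the standard *hitter* obtained from pairwise independence and expander walks (see [10, Appendix C]).

**Theorem 4** *For a finite set $U$ and $\gamma,\delta>0$, one can efficiently sample $O(\gamma^{-1}\log(1/\delta))$ elements of $U$, using $O(\log|U|+\log(1/\delta))$ coins, so that any fixed subset of density at least $\gamma$ is missed with probability at most $\delta$.*

### 2.3 A verifier for lists of polynomial size

**Lemma 5** *There is an $n^2$-list sound verifier with $2^{O(\sqrt{\log n})}$ queries.*

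**Proof:** By the PCP theorem [1], we can map $\varphi$ in polynomial time to a 3CNF formula $\psi$ on $n'\ge n$ variables, with the following property for some constant $\gamma>0$. If $\varphi$ is satisfiable then so is $\psi$, and otherwise every assignment violates at least a $\gamma$-fraction of the clauses of $\psi$.

Let $h=\lceil(\log n')^{1/4}\rceil$ and $b=2^{h^2}$, so that $h^4=\Theta(\log n)$. Let $\mathbb F$ be the field with $b^2$ elements, and let $H\subset\mathbb F$ have size $b$. Identify the variables of $\psi$ with distinct points of $H^{h^2}$. An assignment extends to a polynomial $f$ on $\mathbb F^{h^2}$ of degree less than $b$ in each coordinate.

Divide the coordinates into $h$ *groups* of $h$. A *line* is obtained by fixing all coordinates but one. A *fiber* is obtained by fixing all groups but one, and is thus a copy of $\mathbb F^h$. There are polynomially many lines and fibers.

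We first describe a verifier that reads long *blocks*, and shorten the blocks at the end.

*The coins.* For sufficiently large constants $c_0$ and $c_1$, the verifier chooses $\omega=(S,T,J)$ as follows.

- $S=(y_1,\dots,y_r)$ is uniform in $\mathbb F^r$, where $r=c_0h^2$. For $u\in[r]^h$ write $S(u)=(y_{u_1},\dots,y_{u_h})\in\mathbb F^h$.
- $T\subseteq[r]^h$ is sampled by a hitter with density $2^{-h}$ and error $n^{-c_1}$. Thus $|T|=O(2^h\log n)$.
- $J$ is a set of $O(\log n)$ clauses of $\psi$, sampled by a hitter with density $\gamma$ and error $n^{-c_1}$.

This takes $O(\log n)$ coins.

*The proof.* There are three kinds of blocks.

1. For each line, a univariate *polynomial* of degree less than $b$.
2. For each $S$ and fiber $\Phi$, an *array* indexed by $u\in[r]^h$, giving values to the points $S(u)$ of $\Phi$.
3. For each pair $(S,T)$, a *table* giving values to the points of $S(T)^h$.

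In the honest proof every block is a restriction of $f$.

*The queries.* The verifier reads the table of $(S,T)$. For each variable $p=(p_1,\dots,p_h)\in(\mathbb F^h)^h$ that occurs in $J$, it forms the box

$$Q_p=\prod_{i=1}^h\big(S(T)\cup\{p_i\}\big).$$

For each fiber $\Phi$ that meets $Q_p$, with free group $i$ say, it reads the array of $(S,\Phi)$. It also reads the polynomials of all lines in $\Phi$ that meet the box $\prod_{j=1}^h\{y_1,\dots,y_r,p_{i,j}\}$ of $\Phi$.

It accepts if no point receives two different values, and the variables of $J$ receive Boolean values that satisfy $J$. The honest proof of a satisfying assignment is always accepted. Since $(|T|+1)^h$ and $(r+1)^h$ are $2^{O(h^2)}$, the total length of the blocks read is $2^{O(h^2)}$ bits.

*Soundness.* Let $\varphi$ be unsatisfiable, and give each block a list of at most $2n^2$ possible contents.

Call $S$ *good* if any two distinct polynomials in the list of the same line agree at fewer than $r/2$ of the entries $y_1,\dots,y_r$. Two distinct polynomials agree on less than a $1/b$ fraction of $\mathbb F$. So a given pair fails with probability at most $2^rb^{-r/2}\le2^{-c_0h^4/4}$. There are polynomially many pairs, so $S$ is good with probability at least $1-\theta/3$.

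Fix a good $S$. Call an array for $(S,\Phi)$ *regular* if, along each axis-parallel line of $[r]^h$, its entries are the values at $y_1,\dots,y_r$ of a polynomial in the list of the corresponding line of $\Phi$. Consider the set of indices at which two distinct regular arrays differ. It meets each axis-parallel line of $[r]^h$ in either no index or more than $r/2$ indices. By induction on the dimension, it has size at least $(r/2)^h$.

Call $T$ *good* if, for every $\Phi$, any two distinct regular arrays in the list of $(S,\Phi)$ differ at an index in $T$. By a union bound, $T$ is good with probability at least $1-\theta/3$.

Fix a good $T$. We claim that the table determines the variables. More precisely, take accepted choices from the lists for $(S,T,J)$ and for $(S,T,J')$ that use the same table. Then they give the same value to any variable $p$ that occurs in both $J$ and $J'$.

We use the following observation, which is proved by changing one coordinate at a time.

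> Let two functions on a box $\prod_j(P_j\cup\{a_j\})$ agree on $\prod_jP_j$. Suppose that on each axis-parallel line of the box, in any direction $j$, agreement on $P_j$ forces agreement at $a_j$. Then the functions agree at $(a_1,a_2,\dots)$.

Let $\Phi$ be a fiber that meets $Q_p$, with free group $i$, and suppose that the two choices agree on the points $S(T)$ of $\Phi$. Both arrays for $(S,\Phi)$ are regular, because the choices are accepted. Since $T$ is good, the arrays are equal. Since $S$ is good, agreement at $y_1,\dots,y_r$ on a line that is read forces the two polynomials of that line to be equal. By the observation, the choices agree at the point $p_i$ of $\Phi$. They also agree on $S(T)^h$, so a second use of the observation, now on $Q_p$, proves the claim.

Hence each table in the list of $(S,T)$ defines a partial Boolean assignment that does not depend on $J$. Extend it arbitrarily to all variables. If $(S,T,J)$ is satisfiable, then one of these at most $2n^2$ assignments satisfies $J$. The probability of this over $J$ is at most $2n^{2-c_1}\le\theta/3$. Altogether, at most a $\theta$-fraction of the strings $\omega$ are satisfiable.

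*Shortening the blocks.* Apply Theorem 3 to the set of possible contents of a block (padded to a common size), with $K=2n^2+1$ and $\delta=1/2$. Then $D=2^{O(h^2)}$ and $M$ is polynomial. Replace a block with contents $z$ by the $D$ symbols $\Gamma(z,\lambda)$, for $\lambda\in[D]$.

The new verifier reads all symbols of the blocks that the old one reads. It accepts if they encode some contents that the old verifier accepts. It can decide this by exhaustive search in time $n^{O(q)}$, for a suitable $q=2^{O(h^2)}$.

Given lists of at most $n^2$ symbols, let the list of a block consist of all contents whose $D$ symbols are all listed. This list has fewer than $K$ members, because $K$ members would use at least $K/2>n^2$ symbols for some $\lambda$. The soundness analysis above therefore applies. $\square$

## 3 Construction of cover tests

A *program* will mean a read-once branching program that reads a sequence of coins in order. It is a layered graph with a start state and one accepting state in the last layer. Each state before the last layer has a 0-edge and a 1-edge to the next layer. Its *size* is its number of states. Programs are used only to derandomize the reduction.

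**Definition 2** *A* cover test *has a set $V$ of polynomially many items and an integer $k\ge n$. It tosses polynomially many coins and outputs a set $X\subseteq V$. The* mass *of $C\subseteq V$ is $|C|/k$. The test has* range $L$ *if the following hold.*

1. *If $\varphi$ is satisfiable, some set of at most $k$ items meets every possible output $X$.*
2. *If $\varphi$ is unsatisfiable and $C$ has mass $m\le L$, there is a program of polynomial size that accepts with probability at least $e^{-(1+O(\theta))m}$, and accepts only coin sequences for which $X\cap C=\emptyset$.*

*The implied constants do not depend on $\varphi$ or $C$.*

Property 2 is trivial for $C=\emptyset$. It allows no additive loss in the exponent, because we shall multiply many such bounds. The next fact will be used to verify it.

**Proposition 6** *Let $Y\ge0$ be a random variable with $E[Y]\le(1+O(\theta))m$. Let $\mathcal B$ be an event of probability $O(\theta)\min(1,m)$. Then $E[e^{-Y}\mathbf 1_{\neg\mathcal B}]\ge e^{-(1+O(\theta))m}$.*

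**Proof:** Let $p=\Pr[\mathcal B]\le1/2$. By Jensen's inequality conditioned on $\neg\mathcal B$, the expectation is at least

$$(1-p)\,e^{-E[Y]/(1-p)}\ge e^{-2p-(1+2p)E[Y]}.$$

Now use $p=O(\theta m)$ in the first term of the exponent and $p=O(\theta)$ in the second. $\square$

### 3.1 A test of polylogarithmic range

A *label cover* instance is a bipartite multigraph with edge set $E$, alphabets $\Sigma_1$ and $\Sigma_2$ for its left and right vertices, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge. The maps may be partial. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The following is a case of [8, Corollary 1.4].

**Theorem 7** *In polynomial time one can map $\varphi$ to a label cover instance with alphabets of polynomial size, such that the following hold. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\theta^9$-fraction of them.*

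By duplicating edges we may assume $|E|\ge n$. A *draw* at a right vertex $w$ consists of a random edge $e'$ at $w$, followed by a random edge $e$ at the left end of $e'$. If $w$ is the right end of a random edge and all choices are exactly uniform, then each of $e'$ and $e$ is uniform in $E$.

**Lemma 8** *There is a polynomial time cover test of range $\theta^{-3}$.*

**Proof:** Let $V=E\times\Sigma_1$ and $k=|E|$. The test chooses the right end $w$ of a random edge. For each $\beta\in\Sigma_2$ it makes an independent draw $(e',e)$ at $w$, and puts into $X$ all items $(e,a)$ with $\pi_{e'}(a)=\beta$. With fair coins, each triple $(w,e',e)$ has at most $(1+\theta)^3\le2$ times its probability under exactly uniform choices.

Given a labeling that satisfies all edges, take for each edge $e$ the item $(e,a)$, where $a$ is the label of its left end. The draw made for the label of $w$ puts one of these $k$ items into $X$.

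Now let $\varphi$ be unsatisfiable, and let $C$ have mass $m\le\theta^{-3}$. A program of polynomial size can store $w$ and check the draws one at a time, accepting exactly when $X\cap C=\emptyset$. It remains to bound the probability of this event.

Write $C_e=\{a:(e,a)\in C\}$. Let $P(w,\beta)$ be the probability that a draw at $w$ has $\beta\in\pi_{e'}(C_e)$, and let $x(w)=\sum_\beta P(w,\beta)$. Then $E[x(w)]\le E|C_e|\le(1+\theta)^3m$, and

$$\Pr[X\cap C=\emptyset]=E_w\prod_\beta\big(1-P(w,\beta)\big).$$

If $m<\theta$, this is at least $1-(1+\theta)^3m\ge e^{-(1+O(\theta))m}$. So assume $m\ge\theta$.

Label each right vertex $w$ by a symbol $\beta_w$ that maximizes $P(w,\beta)$. Label each left vertex by choosing a uniform edge $e$ at it and a uniform member of $C_e$ (or arbitrarily, if $C_e$ is empty). Let $I$ indicate that a draw at $w$ has $\beta_w\in\pi_{e'}(C_e)$. The expected fraction of satisfied edges is at least $\frac12E[I/|C_e|]$, where $0/0=0$. By Theorem 7 and the Cauchy–Schwarz inequality,

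$$E[I]^2\le E\big[I/|C_e|\big]\cdot E|C_e|\le2\theta^9\cdot2m\le4\theta^6 .$$

Let $\mathcal B$ be the event $P(w,\beta_w)>\theta$. Then $\Pr[\mathcal B]\le E[I]/\theta\le2\theta^2\le2\theta\min(1,m)$. Outside $\mathcal B$, the product above is at least $e^{-x(w)/(1-\theta)}$. Proposition 6 completes the proof. $\square$

### 3.2 Enlarging the range

**Lemma 9** *Suppose that there are a cover test of range $L$ and an $R$-list sound verifier with $q=2^d$ queries, where*

$$1\le d=O(\sqrt{\log n}),\qquad R\le n^2,\qquad L\ge q/\theta^2 .$$

*Then there is a cover test of range $\theta^2R/(8q)$. It takes time $n^{O(q)}$, in addition to polynomially many runs of the old test.*

**Proof:** Let $V$ and $k$ belong to the old test, and let $\Omega$ be the set of coin strings of the verifier.

*The hash function.* Put

$$\delta=\theta^3/q^2,\qquad D_0=q^4\lceil\log n\rceil^{11},\qquad K=2n^2k|\Omega|D_0^{\,d}.$$

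Since $d=O(\sqrt{\log n})$, the number $K$ is polynomial. Let $M$ be the larger of $D_0^2K^2$ and the size of the proof alphabet, and let $\Sigma=[M]^2$. We regard the proof alphabet as a subset of $\Sigma$. Theorem 3 gives $\Gamma:\Sigma\times[D]\to[M]$ with parameters $K$ and $\delta$, where $D=O(q^4\log^{10}n)\le D_0$.

*The tree.* An *outcome* is a pair $(\omega,\lambda)$ with $\omega\in\Omega$ and $\lambda=(\lambda_0,\dots,\lambda_{d-1})\in[D]^d$. Let $\Pi$ be the set of outcomes. It has polynomial size.

Take a complete binary tree with $q$ leaves, the leaves having height 0. An outcome gives each node $t$ a *name* $\nu(t)$. The name of the $j$th leaf is the $j$th location read on $\omega$. The name of a node $t$ of height $j\ge1$ is $(t,\omega,\lambda_0,\dots,\lambda_{j-1})$. In particular, the name of the root determines the outcome, and the name of a node of height $j<d$ is independent of $\lambda_j$.

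A proof gives each name a *value* in $\Sigma$. The value of a location is its symbol. If the two children of a node have height $j$ and values $z$ and $z'$, the node has value $(\Gamma(z,\lambda_j),\Gamma(z',\lambda_j))$. This value depends only on the proof and the name.

*The items.* Let $\kappa=\lfloor\theta k/(2q)\rfloor$. Since $k\ge n$, we have $\kappa\ge\theta k/(4q)$. For a name $\nu$ of a non-root node, let $o(\nu)$ be the number of pairs (outcome, node) that have this name, and give $\nu$ exactly $\kappa\,o(\nu)$ *copies*. There are two kinds of items:

- *root items* $(\omega,\lambda,z,v)$, for each outcome, $z\in\Sigma$ and $v\in V$;
- *plain items* $(\nu,g,z)$, for each such name $\nu$, each copy $g$ of $\nu$, and $z\in\Sigma$.

The parameter $k$ of the new test is

$$k^*=|\Pi|\big(k+(2q-2)\kappa\big)\le(1+\theta)k|\Pi| .$$

Let $p$ be the largest power of two that is at most $\theta/(2q|\Sigma|k^*)$. Then $\ln(1/p)=O(1/\theta)$.

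*The test.*

1. Choose a uniform outcome $(\omega,\lambda)$ and an independent random $O(\log n)$-bit number $i$. The *active* copy of a name $\nu$ is $i$ modulo $\kappa\,o(\nu)$. We take $i$ long enough that each copy is active with probability at most $(1+\theta)/(\kappa\,o(\nu))$.
2. For each node $t$, *guess* a set $A_t\subseteq\Sigma$ by including each element independently with probability $p$.
3. If the verifier, on $\omega$, accepts some choice of symbols that gives every leaf $t$ a symbol in $A_t$, output the set of all items and stop.
4. For each $z\in\Sigma\setminus A_{\rm root}$, run the old test with fresh coins. Put $(\omega,\lambda,z,v)$ into $X$ for every $v$ in its output.
5. For each non-root node $t$, of height $j$, let $G_t$ be the set of all $z$ such that $\Gamma(z,\lambda_j)$ is the left coordinate of a member of $A_{{\rm parent}(t)}$. (Use the right coordinate if $t$ is a right child.) For every $z\in G_t\setminus A_t$, put $(\nu(t),g,z)$ into $X$, where $g$ is the active copy of $\nu(t)$.

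A fixed segment of coins is reserved for each $z$ in step 4, whether it is used or not. Step 3 takes time $n^{O(q)}$.

*Completeness.* Let $\varphi$ be satisfiable. Fix a proof that is always accepted, and a set $C_0$ of at most $k$ items that meets every output of the old test. For each outcome, take the root items $(\omega,\lambda,z,v)$ with $z$ the value of the root and $v\in C_0$. For each copy $g$ of each non-root name $\nu$, take the plain item $(\nu,g,z)$ with $z$ the value of $\nu$. These are at most $k^*$ items.

If the test stops in step 3, they meet its output. Otherwise some leaf $t$ has its value outside $A_t$. Take a highest node $t$ whose value lies outside $A_t$. If $t$ is the root, step 4 puts one of our items into $X$. If not, the value of its parent lies in $A_{{\rm parent}(t)}$. The value of $t$ then lies in $G_t\setminus A_t$, and step 5 puts one of our items into $X$.

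*Soundness.* Let $\varphi$ be unsatisfiable, and let $C\ne\emptyset$ have mass $m=|C|/k^*\le\theta^2R/(8q)$. Expectations below are over step 1. Define

$$C_z=\{v:(\omega,\lambda,z,v)\in C\},\qquad x(z)=|C_z|/k .$$

For a non-root name $\nu$ with active copy $g$, let $\Lambda(\nu)=\{z:(\nu,g,z)\in C\}$. Let $U=\sum_{t\ne\rm root}|\Lambda(\nu(t))|$. Counting the items of $C$ gives

$$E\sum_zx(z)\le\frac{|C|}{k|\Pi|}\le(1+\theta)m,\qquad E[U]\le\frac{(1+\theta)|C|}{\kappa|\Pi|}\le\frac{8qm}{\theta}.\tag{1}$$

Define the *intended guesses* from the root down:

$$A_{\rm root}=\{z:x(z)>L\},\qquad A_t=G_t\cap\Lambda(\nu(t)).$$

They depend only on $C$ and step 1. With these guesses, step 5 puts no item of $C$ into $X$, and step 4 runs the old test only for values $z$ with $x(z)\le L$. We show that the intended guesses are small, and that they rarely make the test stop in step 3.

First, by (1),

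$$E|A_{\rm root}|\le2m/L\le2\theta^2m/q.\tag{2}$$

For a non-root node $t$ of height $j$, write $\Lambda=\Lambda(\nu(t))$ and $\ell_t=|\Lambda|-|\Gamma(\Lambda,\lambda_j)|$. The set $\Lambda$ is independent of $\lambda_j$, and $|\Lambda|\le|C|\le Rk^*\le K$. So Theorem 3 and (1) give

$$E\sum_t\ell_t\le\delta\,E[U]\le8\theta^2m/q .$$

The map $\Gamma(\cdot,\lambda_j)$ sends $A_t$ into a set of size at most $|A_{{\rm parent}(t)}|$. As $A_t\subseteq\Lambda$, we also have $|A_t|-|\Gamma(A_t,\lambda_j)|\le\ell_t$. Hence $|A_t|\le|A_{{\rm parent}(t)}|+\ell_t$, and every $A_t$ has size at most $|A_{\rm root}|+\sum_{t'}\ell_{t'}$. The tree has fewer than $2q$ nodes, so the total size $a=\sum_t|A_t|$ satisfies

$$E[a]\le20\,\theta^2m.\tag{3}$$

Next, let $\mathcal B$ be the event that the intended guesses make the test stop in step 3. If $A_{\rm root}$ is empty then so is every $A_t$, and the test does not stop. Thus $\Pr[\mathcal B]\le\theta m$ by (2).

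For a second bound, fix $i$. Give each proof location $\nu$ the proof symbols in $\Lambda(\nu)$ as its list if $|\Lambda(\nu)|\le R$, and give it the empty list otherwise. If $\mathcal B$ occurs and $U\le R$, then $\omega$ is satisfiable from these lists. By list soundness, (1) and Markov's inequality,

$$\Pr[\mathcal B]\le\theta+\frac{8qm}{\theta R}\le2\theta .$$

Together the two bounds give $\Pr[\mathcal B]\le2\theta\min(1,m)$.

We now describe the program for $C$. It stores the $O(\log n)$ coins of step 1, and rejects if $\mathcal B$ occurs. It checks, element by element, that step 2 makes the intended guesses. Then, for each $z\notin A_{\rm root}$ in turn, it runs the program that the old test provides for $C_z$. It accepts if all these checks pass. This program has polynomial size, and accepts only if $X\cap C=\emptyset$.

Since $m\ge1/k^*$, step 2 makes the intended guesses with probability at least

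$$p^a(1-p)^{2q|\Sigma|}\ge p^ae^{-2\theta/k^*}\ge p^ae^{-2\theta m}.$$

The runs in step 4 are independent. So, conditioned on step 1 and outside $\mathcal B$, the program accepts with probability at least $e^{-Y}$, where

$$Y=a\ln(1/p)+2\theta m+(1+O(\theta))\sum_zx(z).$$

By (1), (3) and $\ln(1/p)=O(1/\theta)$, we have $E[Y]\le(1+O(\theta))m$. Proposition 6 gives the required acceptance probability. $\square$

**Proposition 10** *There is a cover test of range $2^{(\log n)^{0.7}}$ that runs in polynomial time. There is a cover test of range $n$ that runs in time $\exp(2^{O(\sqrt{\log n})})$.*

**Proof:** Apply Lemma 9 to the test of Lemma 8 and the verifier of Proposition 2. Here $q$ is constant, so $\theta^{-3}\ge q/\theta^2$. This gives the first test.

Apply Lemma 9 again, to the first test and the verifier of Lemma 5. Now $q=2^{O(\sqrt{\log n})}$, so $2^{(\log n)^{0.7}}\ge q/\theta^2$ and $\theta^2n^2/(8q)\ge n$. $\square$

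## 4 The reduction to set cover

The points of our instance will be coin sequences of a cover test. We need a set of sequences whose size is close to the reciprocal of the acceptance probability.

We use Nisan's generator [26]. For any $W$ and $\delta$, it maps a seed of length $O(\log W\log(W/\delta))$, in polynomial time, to a coin sequence. Replacing random coins by this sequence changes the acceptance probability of any program of size $W$ by at most $\delta$.

**Lemma 11** *Let $\ell\le W$ be polynomial in $n$, and let $\sigma\ge\log^4n$. In time $2^{O(\sigma)}$ one can construct a set of at most $e^{(1+O(\theta))\sigma}$ strings of length $\ell$ with the following property. Every program of size at most $W$ that reads $\ell$ coins and accepts with probability at least $e^{-\sigma}$ accepts one of these strings.*

**Proof:** Let $B=\log^2n$. Fix a program, and let $\mathrm{acc}(v)$ be its probability of accepting from state $v$. This quantity at most doubles along an edge.

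Let $v$ be a state before the last layer with $\mathrm{acc}(v)>0$. A *milestone* for $v$ is a later state $v'$ that is accepting or has $\mathrm{acc}(v')\ge e^B\mathrm{acc}(v)$. Every accepting path from $v$ meets a milestone, and the first one it meets has $\mathrm{acc}(v')\le2e^B\mathrm{acc}(v)$. So a random path from $v$ meets a milestone with probability at least $e^{-B}/2$.

This event is recognized by a program of size at most $2W$. Take Nisan's generator for that size and error $e^{-B}/4$. Its seeds have length $O(\log^3n)$, and at least an $e^{-B}/4$ fraction of them lead from $v$ to a milestone.

Take a list of $t=\lceil8We^B\rceil$ pairwise independent seeds. Such a list is specified by $O(\log^3n)$ bits. By Chebyshev's inequality, the probability that none of them leads from $v$ to a milestone is at most $1/(2W)$. So some list works for all states $v$ at once.

With this list we can go from the start state to the accepting state, milestone by milestone, in at most $\sigma/B+1$ stages. Each stage reads a prefix of the generator's output on one of the $t$ seeds. We therefore output, for every list, all strings of length $\ell$ that are concatenations of at most $\sigma/B+1$ such prefixes. The logarithm of their number is at most

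$$O(\log^3n)+(\sigma/B+1)\ln(t\ell+1)=(1+O(\theta))\sigma ,$$

because $\ln(t\ell+1)=B+O(\log n)$. $\square$

**Theorem 12** *There is a constant $c$ such that the following holds for every fixed $\epsilon>0$ and all sufficiently large $n$. Given a 3CNF formula $\varphi$ of size $n$ and an integer $1\le\rho\le n$, one can construct deterministically, in time $n^{O(1)}2^{O(\rho)}$, an integer $k$ and a set cover instance with $N$ points and $s$ subsets such that:*

1. *$s\le n^c$ and $N\le n^{O(1)}e^{(1+\epsilon)\rho}$. If $\rho\ge\log^4n$, then moreover $\ln N\le(1+c/\log n)\rho$.*
2. *If $\varphi$ is satisfiable, the points can be covered by at most $k$ subsets.*
3. *If $\varphi$ is unsatisfiable, they cannot be covered by $\rho k$ or fewer subsets.*

*The constants in the $O$ notation may depend on $\epsilon$.*

**Proof:** Suppose first that $\rho\ge\log^4n$. Use the first test of Proposition 10 if $\rho\le2^{(\log n)^{0.7}}$, and the second test otherwise. In either case the range is at least $\rho$, and one run takes time at most $2^\rho$.

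Apply Lemma 11, with $W$ a bound on the size of the programs in Definition 2, and with $\sigma=(1+O(\theta))\rho$ the exponent given there for mass $\rho$. The resulting coin sequences are the points. Each item $v$ gives one subset, which consists of the sequences on which the test outputs a set containing $v$.

The bounds on $s$, $N$ and the running time follow, and property 2 is the first condition of Definition 2. If $\varphi$ is unsatisfiable and $|C|\le\rho k$, the program for $C$ accepts one of the points. That point is not covered by $C$.

The case $\rho<\log^4n$ is known [23, 8], and we recall the argument. Let $r=\lceil1+2/\epsilon\rceil$ and $d=(r+1)\rho$, and take the label cover instance of Theorem 7. Naor, Schulman and Srinivasan [24, Theorem 9] construct, in time polynomial in its size and in $|\Sigma_2|$, a family $\mathcal G$ of at most $(\frac r{r-1})^dd^{O(\log d)}\log|\Sigma_2|$ functions $g:\Sigma_2\to[r]$ with the following property. If at most $d$ elements of $\Sigma_2$ are each assigned one forbidden value, then some $g\in\mathcal G$ avoids all the forbidden values.

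The subsets are indexed by $E\times\Sigma_1$, and $k=|E|$. A point consists of a right vertex $w$, draws $(e'_1,e_1),\dots,(e'_r,e_r)$ at $w$, and a function $g\in\mathcal G$. It belongs to the subsets $(e_j,a)$ for which $g(\pi_{e'_j}(a))=j$. Thus $N\le n^{O(1)}e^{(1+\epsilon)\rho}$. For satisfiable $\varphi$, the $k$ items chosen in Lemma 8 form a cover.

Let $\varphi$ be unsatisfiable and $|C|\le\rho k$. Choose $w$ as the right end of a uniform edge, and make $r$ independent uniform draws at $w$. By Markov's inequality, $\sum_j|C_{e_j}|\le d$ with probability at least $1/(r+1)$.

For $j\ne j'$, the probability that this inequality holds and $\pi_{e'_j}(C_{e_j})$ meets $\pi_{e'_{j'}}(C_{e_{j'}})$ is at most $d^2\theta^9$. To see this, label the left vertices as in Lemma 8, and label each right vertex by making a draw $(e',e)$ and applying $\pi_{e'}$ to a random member of $C_e$. The expected fraction of satisfied edges is at least $d^{-2}$ times the probability in question.

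As $r^2d^2\theta^9=o(1)$, for some choice the sets $\pi_{e'_j}(C_{e_j})$ are pairwise disjoint and have total size at most $d$. Some $g\in\mathcal G$ avoids the value $j$ on the $j$th set, for every $j$. The corresponding point is not covered. $\square$

Taking $\rho$ to be a large constant multiple of $\log n$ gives the NP-hardness of the ratio $(1-\epsilon)\ln N$, for every $\epsilon>0$. A polynomial gap gives the main result.

**Theorem 13** *Assume that $NP\not\subset TIME(2^{n^\eta})$ for some $\eta>0$. Then there is a constant $c'$, depending on $\eta$ and on the language that witnesses the assumption, such that no polynomial time algorithm approximates set cover within*

$$\Big(1-\frac{c'}{\ln\ln N}\Big)\ln N$$

*on all sufficiently large instances with at most $(\ln N)^{c'}$ subsets. Consequently, for $\delta=1/(2c')$ and every $\epsilon>0$, no polynomial time algorithm approximates set cover within $(1-\epsilon)\ln N+s^\delta$.*

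**Proof:** Since 3SAT is NP-complete, the assumption gives a constant $0<\eta'\le1/2$ such that 3SAT is not in $TIME(2^{O(n^{\eta'})})$. Apply Theorem 12 with $\rho=\lceil n^{\eta'}\rceil$. If some point lies in no subset, then $\varphi$ is unsatisfiable. Otherwise, duplicate points if necessary so that $N\ge e^\rho$. Then

$$\rho\le\ln N\le(1+c/\log n)\rho .$$

Put $c'=c/\eta'$. We have $s\le n^c\le(\ln N)^{c'}$. Also $\ln\ln N\le\log n$, so

$$\rho\ge(1-c/\log n)\ln N\ge(1-c'/\ln\ln N)\ln N .$$

An algorithm with the stated ratio returns a cover of size at most $\rho k$ exactly when $\varphi$ is satisfiable. This decides 3SAT in time $2^{O(\rho)}$, a contradiction.

For the last statement, note that on these instances $s^\delta\le\sqrt{\ln N}$. Hence $(1-\epsilon)\ln N+s^\delta\le(1-c'/\ln\ln N)\ln N$ for large $N$. $\square$

## 5 Limits and open questions

The number of subsets in Theorem 13 can be reduced only by changing the exponent. This follows from a folklore algorithm.

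**Proposition 14** *For $N\ge2$, set cover can be approximated in polynomial time within $\lceil s/\log N\rceil$.*

**Proof:** Divide the subsets into $\lceil\log N\rceil$ groups of size at most $\lceil s/\log N\rceil$. Try all of the at most $2N$ unions of groups, and return the smallest one that is a cover. The groups that contain a member of an optimal cover form one such union, and there are no more of these groups than there are subsets in that cover. $\square$

For $s\le(\ln N)^{c'}$ with $c'<2$, this ratio is $o(\ln N)$. So the exponent in Theorem 13 cannot be taken below 2. The exponent that our proof gives is much larger, and we have not tried to optimize it. One source of loss is that Lemma 9 keeps separate items of the old test for every outcome. We do not know whether the leading constant 1 persists when $s=(\ln N)^{2+\epsilon}$, even if 3SAT requires nearly exponential time.

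Our low order term, $O(\ln N/\ln\ln N)$, comes from the accuracy $\theta$ of the basic test, which Lemma 9 preserves but does not improve. We leave open whether a term that is polynomial in $\ln\ln N$, as in [9, Proposition 15], can be obtained with polylogarithmically many subsets and without a conjecture on two prover proof systems.
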